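# Transport Capacity of Optimally Placed Wireless Networks with Propagation Delays: Beyond the Square-Root Law at Polynomial Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gupta and Kumar showed that, in the protocol model without propagation delays, $N$ optimally placed nodes in a planar region of unit diameter have transport capacity $\Theta(\sqrt N)$. This paper studies the same problem when a packet lasts a fraction $1/L$ of the time a signal needs to cross the region, so that $L$ is proportional to the bandwidth. We prove that the transport capacity under optimal placement is $O(\sqrt N)$ if and only if $L=O(\sqrt N)$. For $L\ge N^{3+\eta}$ it is linear in $N$ up to a polylogarithmic factor, even if every node interferes with every other node. For $L\ge N^{C(\varepsilon)\log\log N}$ it is within a factor $1-\varepsilon$ of the half-duplex bound $N/2$. In contrast, for a fixed set of long links in one collision domain, no fixed polynomial bandwidth brings all link rates arbitrarily close to $1/2$. We then consider any $n$ terminals in the unit square with inverse-polynomial separation. In the protocol model, $O(n\log^5n)$ suitably placed relays and polynomial $L$ support every traffic matrix that keeps each terminal busy at most a fraction $1-\varepsilon$ of the time. Without delays this can require $\Omega(n^2)$ relays. All the schemes are collision-free schedules. They need accurate positions and timing, but no cooperative coding or mobility.

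## I. Introduction

Two packets sent at the same time need not arrive at the same time. A schedule that accounts for propagation delays can therefore keep several mutually interfering links active together. Yang, Ma and Liu [1] characterized the rates that such schedules achieve in a given network with discrete delays. This paper asks how large the gain can be when the delays are distances between points of the plane, and how much bandwidth the gain costs.

### A. Background and Related Results

The benchmark without delays is the square-root law of Gupta and Kumar [2]. In their protocol model, the best placement and schedule of $N$ nodes give transport capacity $\Theta(\sqrt N)$. Hence, serving $n$ long-distance flows at constant rate takes $\Omega(n^2)$ nodes. Mobility [3] and hierarchical cooperation [4] can overcome this law. Cooperation is in turn limited by the number of spatial degrees of freedom [5], [6].

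Cadambe and Jafar [7] observed that every link can be active half of the time if the direct and cross delays have opposite parities. The difficulty is geometric: $K$ links have $K^2$ delays, but only $4K$ coordinates in the plane. Mathar and Zivkovic [8] realized the pattern in $K-1$ dimensions, and the planar example reported in [9] has four links. Chitre, Motani and Shahabudeen [10] proved the throughput bound $N/2$ and found geometries attaining it. Further examples with unbounded gain appear in [11].

Nearly linear throughput is known to be possible when bandwidth is unrestricted. For independent random delays, Grokop, Tse and Yates [12] obtained it with bandwidth $\exp(\Theta(K^2\log K))$; see also [13] for the large-bandwidth limit. To our knowledge, no planar network was known to achieve nearly linear transport capacity by scheduling with subexponential bandwidth.

Our constructions borrow from additive combinatorics. Combining digit expansions with strict convexity is Behrend's idea [14], and Sárközy [15] used digits to control planar distances modulo one. A collision-free schedule is an induced matching between transmissions and receptions. Nearly orthogonal vectors were used to build large induced matchings by Fischer et al. [16], where a $\log\log$ factor in the exponent also appears. Alon, Moitra and Sudakov [17] applied induced matchings to directional multichannels. The closest geometric results concern induced matchings between points and lines [18], [19].

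### B. Main Contributions

Let $\Gamma(N,L)$ be the largest transport capacity of $N$ nodes in a planar set of unit diameter under the protocol model. Let $\Gamma_1(N,L)\le\Gamma(N,L)$ be the same quantity when all nodes form a single collision domain.

First, we determine when the square-root law holds. For fixed $0<\eta<1/5$ and $L\ge\sqrt N$, Theorems 1 and 3 give

$$
c\min\Big\{\sqrt N\Big(\frac{L}{\sqrt N}\Big)^{1/5-\eta},\ \frac{N}{(\log N)^{C}}\Big\}\ \le\ \Gamma(N,L)\ \le\ C\,(\sqrt N+L).
$$

The upper bound holds for every $L$. Thus the law fails precisely when packets become much shorter than the delay between neighbours in an evenly spread network.

Second, polynomial bandwidth gives nearly linear transport capacity in a single collision domain (Theorem 2). Bandwidth $N^{O_\varepsilon(\log\log N)}$ gives $\Gamma_1\ge(1-\varepsilon)N/2$ (Theorem 4). Conversely, suppose that $K$ links of length at least $1/2$ share a collision domain and $L\le K^\theta$, with $\theta\ge1$ fixed and $K$ large. Then some link has rate at most $1/2-c/\theta^3$ (Theorem 5).

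Third, only the relays need designed positions. For any polynomially separated terminals, a fixed set of $O(n\log^5n)$ relays achieves almost the entire half-duplex capacity region in the protocol model, with polynomial $L$ (Theorem 6). In the physical model with path-loss exponent $\alpha>2$, the same holds with $n^{1+2/\alpha}(\log n)^{O(1)}$ relays (Theorem 7).

The constructions share one mechanism. The distance between two short, well-separated arrays is nearly a product of the two array coordinates, plus terms that depend on one node only. A product of two integers contains the inner product of their digit vectors. The plane can thus imitate a space of high dimension.

### C. Paper Organization

Sec. II defines the model and proves the upper bound. Sec. III introduces *bundles*, our basic building blocks. Sec. IV treats polynomial bandwidth, and Sec. V treats the approach to $N/2$. Sec. VI gives the relay construction. Sec. VII lists open problems, and the Appendix covers the physical model.

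Logarithms are natural. The positive constants $c,C$ may change from line to line and depend only on parameters declared fixed.

| Notation | Explanation | Section |
|---|---|---|
| $a(u),b(u)$ | integers with digit vector $u$, in the two orders | III-A |
| $B$, $H=B^m$ | base and range of the digit expansions | III-A |
| $\Gamma,\Gamma_1$ | transport capacities under optimal placement | II-B |
| $\tau=1/L$ | packet duration | II-A |
| $P$ | period of a bundle | III-B |
| $\mathcal Q$ | label set $\{0,\dots,q-1\}^m$ | III-B |

## II. Geometric Network Model and Transport Capacity

### A. Packets and Collisions

Nodes are distinct points of $\mathbb R^2$, and signals travel at unit speed. Every packet has duration $\tau=1/L$. A *packet* $(x,y,t)$ is sent by node $x$ to node $y\ne x$, starting at time $t\in\mathbb R$. Its *length* is $|x-y|$. It is *present* at a point $z$ during

$$[\,t+|x-z|,\ t+|x-z|+\tau\,).$$

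A *schedule* is a set of packets.

**Definition 1 (Collision-free schedule).** Fix $\Delta>0$. In the *protocol model*, a packet $(x,y,t)$ has a collision if it and another packet $(x',y',t')$ are present at $y$ at a common instant, and

$$|x'-y|<(1+\Delta)|x-y|.\tag{1}$$

In a *single collision domain*, condition (1) is dropped. A schedule is *collision-free* if no packet has a collision.

In a collision-free schedule, each node sends or receives at most one packet at a time. Indeed, (1) holds when $x'=x$ and when $x'=y$. It also holds for the longer of two packets addressed to the same node.

If all delays and start times are multiples of $\tau$, both models are binary collision models in the sense of [1].

### B. Rate Region and Transport Capacity

The *rate* of a link $l=(x,y)$ is the limiting fraction of the time in $[0,T)$ during which $x$ sends to $y$. As in [1], we consider schedules for which these limits exist.

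The *rate region* is the closure of the set of nonnegative vectors dominated by rate vectors of collision-free schedules. It is convex: several schedules can be run in turn for long periods, separated by silent gaps that let all signals leave the network.

We define $\Gamma(N,L)$ as the supremum of

$$\sum_{l=(x,y)}R(l)\,|x-y|$$

over all sets of $N$ nodes of diameter at most one and all $R$ in their protocol-model rate regions. We define $\Gamma_1(N,L)$ likewise for a single collision domain. Both are nondecreasing in $N$, since nodes may stay idle. Each packet occupies two nodes, so

$$\Gamma_1(N,L)\le\Gamma(N,L)\le N/2.\tag{2}$$

### C. An Upper Bound

**Theorem 1.** Fix $\Delta>0$. For all $N$ and $L$, we have $\Gamma(N,L)\le C(\sqrt N+L)$.

*Remark 1.* The proof in [2] assigns disjoint discs to simultaneous packets. This still works for packets of length less than $\tau$. To the longer packets we assign disjoint regions in the space of positions, directions and times.

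*Proof.* Let $\kappa=\min\{\Delta,1\}/20$. Consider the packets of a collision-free schedule that start in $[0,T)$.

*Short packets.* To a packet $(x,y,t)$ of length $r<\tau$, assign the cylinder

$$\{z:|z-x|\le\kappa r\}\times[t,t+\tau/2).$$

Suppose it meets the cylinder of another packet $(x',y',t')$ of length $r'\le r$. Then $|x-x'|\le2\kappa r$, so (1) holds. The arrival times at $y$ differ by at most $\tau/2+2\kappa r<\tau$, which is a collision.

The cylinders are therefore disjoint, and comparing volumes gives $\sum\tau r^2\le C(T+\tau)$. Also $\sum\tau\le N(T+\tau)$. By the Cauchy–Schwarz inequality, the short packets satisfy $\sum\tau r\le C\sqrt N\,(T+\tau)$.

*Long packets.* For a packet $(x,y,t)$ of length $r\ge\tau$, put $e=(y-x)/r$. Assign to it the set of triples $(x+\xi e+\zeta e^\perp,\omega,s)\in\mathbb R^2\times S^1\times\mathbb R$ with

$$0\le\xi\le\kappa r,\qquad|\zeta|\le\kappa\sqrt{r\tau},\qquad\angle(\omega,e)\le\kappa\sqrt{\tau/r},\qquad|s-t-\xi|\le\kappa\tau.$$

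This set has volume $8\kappa^4r\tau^2$.

Suppose it shares a point with the set of another long packet, whose parameters we mark with primes, and that $r'\le r$. Then $\angle(e,e')\le\varphi:=2\kappa\sqrt{\tau/r'}$. Write

$$x'-x=\xi e+\zeta e^\perp-\xi'e'-\zeta'e'^{\perp}=\lambda e+\mu e^\perp.$$

We obtain

$$|\lambda-(\xi-\xi')|\le\xi'\varphi^2/2+|\zeta'|\varphi\le4\kappa^2\tau,\qquad|\mu|\le|\zeta|+\xi'\varphi+|\zeta'|\le3\kappa\sqrt{r\tau}.$$

In particular, $|\lambda|\le2\kappa r$, and

$$0\le|x'-y|-(r-\lambda)\le\frac{\mu^2}{2(r-\lambda)}\le9\kappa^2\tau.$$

Hence (1) holds. Since $|t'-t-(\xi-\xi')|\le2\kappa\tau$, the arrival times at $y$ differ by at most $(2\kappa+13\kappa^2)\tau<\tau$. This is again a collision.

The assigned sets are thus disjoint. They lie in a set of volume $C(T+2)$, so the long packets satisfy $\sum\tau r\le CL(T+2)$. Add the two bounds, divide by $T$, and let $T\to\infty$. ∎

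## III. Bundles and Their Schedules

### A. Inner Products from Products of Integers

For integers $m\ge1$ and $B\ge2$, and a vector $u=(u_0,\dots,u_{m-1})\in\mathbb Z^m$, let

$$H=B^m,\qquad a(u)=\sum_{k}u_kB^k,\qquad b(u)=\sum_ku_kB^{m-1-k}.$$

If all $|u_k|<B$, then $|a(u)|,|b(u)|<H$. The next lemma is a form of Kronecker substitution.

**Lemma 1.** If the entries of $u$ and $v$ are at most $d$ in absolute value, then

$$\frac{a(u)b(v)}{H}-\frac{\langle u,v\rangle}{B}$$

is within $md^2/(B(B-1))$ of an integer.

*Proof.* We have $a(u)b(v)/H=\sum_{k,j}u_kv_jB^{k-j-1}$. The terms with $k>j$ are integers. Those with $k=j$ sum to $\langle u,v\rangle/B$. The remaining terms have total absolute value at most $md^2\sum_{i\ge2}B^{-i}$. ∎

### B. Scheduling a Bundle

For the rest of this section, let $q\ge2$, $B=32mq^2$ and $\mathcal Q=\{0,\dots,q-1\}^m$. We call the elements of $\mathcal Q$ *labels*. Both $a$ and $b$ are injective on $\mathcal Q$.

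**Definition 2 (Bundle).** Let $\mathcal U,\mathcal V\subseteq\mathcal Q$. Distinct nodes $x_u$ $(u\in\mathcal U)$ and $y_v$ $(v\in\mathcal V)$ form a *bundle* of period $P>0$ if there are real numbers $f_u,g_v,e_{uv}$ with

$$|x_u-y_v|\equiv f_u+g_v-\frac{P}{B}\langle u,v\rangle+e_{uv}\pmod P,\qquad|e_{uv}|\le\frac{P}{16B}.\tag{3}$$

The definition is symmetric in the two sides. By Lemma 1 with $d=q-1$, a sufficient condition for (3) is

$$\Big|\,|x_u-y_v|-f_u-g_v+\frac{P\,a(u)b(v)}{H}\Big|\le\frac{P}{32B}.\tag{4}$$

**Lemma 2.** Consider a bundle with $\tau\le P/(4B)$. Let $z\in\mathbb Z^m$ and $\mathcal U'\subseteq\mathcal U$ satisfy $\mathcal U'+z\subseteq\mathcal V$. Suppose that $|u-u'|^2\ge h$ for all distinct $u,u'\in\mathcal U'$, where $1\le h\le m$. Then the links $(x_u,y_{u+z})$, $u\in\mathcal U'$, can all have rate at least $h/(8B)$ in a single collision domain.

*Remark 2.* The choice $h=1$ is always allowed. It lets as many as $q^m$ mutually interfering links run at rate $1/(256mq^2)$ each.

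*Proof.* Node $x_u$ opens a window of duration $hP/(4B)$ at each time congruent to

$$-f_u+\frac{P|u+z|^2}{2B}\pmod P.$$

It fills the window with as many consecutive packets as fit. These cover at least half of the window, which gives the stated rate.

Fix $u^*\in\mathcal U'$ and put $v=u^*+z$. We have

$$|u+z|^2-2\langle u,v\rangle=|u-u^*|^2+2\langle z,v\rangle-|v|^2.$$

By (3), the windows of $x_u$ start to arrive at $y_v$ at the times congruent to

$$g'_v+\frac{P|u-u^*|^2}{2B}+e_{uv}\pmod P,$$

where $g'_v$ does not depend on $u$.

Measure time modulo $P$ from the arrival of the desired window, which then occupies $[0,hP/(4B))$. For $u\ne u^*$ we have $h\le|u-u^*|^2\le B/32$. The window of $x_u$ therefore starts no earlier than

$$\frac{hP}{2B}-\frac{P}{8B}\ge\frac{3hP}{8B}.$$

It ends no later than $P/64+P/(8B)+hP/(4B)<P/2$. So it misses the desired window. ∎

*Remark 3.* Desired and interfering windows are at least $P/(8B)$ apart. If $\tau\le P/(64B)$, all start times and delays can be rounded down to multiples of $\tau$ without causing a collision. Bundles therefore also give schedules in the discrete model of [1].

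### C. Bundles in the Plane

The first construction uses two arcs. Their curvature is chosen to cancel a fourth-order error term, which saves bandwidth.

**Lemma 3 (Two arcs).** For all $m$ and $q$, there is a bundle with $\mathcal U=\mathcal V=\mathcal Q$ and diameter at most one, in which all $|x_u-y_v|\ge1/2$ and

$$P/B=c_0\,(BH)^{-3/2}.$$

Here $c_0>0$ is an absolute constant. Moreover, (4) holds with $P/(64B)$ on the right-hand side.

*Proof.* Let $0\le\xi,\zeta\le r$, where $r$ is small. Put $\sigma=\xi^2+\zeta^2$ and $p=\xi\zeta$. The distance $D$ between the points $(3\xi^2/4,\xi)$ and $(1-3\zeta^2/4,\zeta)$ satisfies

$$D^2=1-\frac\sigma2-2p+\frac{9\sigma^2}{16}\le1.$$

Expanding the square root gives

$$D=1-\frac\sigma4+\frac{\sigma^2}{4}-\frac{p^2}{2}-p\Big(1+\frac\sigma4\Big)+O(r^6).$$

Since $\sigma^2=\xi^4+\zeta^4+2p^2$, this can be written as

$$D=\psi(\xi)+\psi(\zeta)-\phi(\xi)\phi(\zeta)+O(r^6),$$

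where $\psi(\xi)=\frac12-\frac{\xi^2}4+\frac{\xi^4}4$ and $\phi(\xi)=\xi+\frac{\xi^3}4$.

Place $x_u$ on the first arc where $\phi(\xi)=ra(u)/H$. Place $y_v$ on the second arc where $\phi(\zeta)=rb(v)/H$. These parameters lie in $[0,r]$. The product term equals $Pa(u)b(v)/H$ with $P=r^2/H$.

Choose $r^2=c_0(BH)^{-1/2}$. The error is then $O(r^6)=O(c_0^2)\,P/B$, and all claims hold when $c_0$ is small enough. ∎

The second construction uses straight rows. It allows one row to belong to several bundles.

**Lemma 4 (Two rows).** Let $d=\sqrt{X^2+Y^2}$, and suppose that $s/5\le|Y|\le d\le2s$. If $0<\ell\le s/(10^5BH)$, then the nodes

$$x_u=\big(\ell a(u)/H,\ 0\big),\qquad y_v=\big(X+\ell b(v)/H,\ Y\big)$$

form a bundle of period $P\ge\ell^2/(200sH)$.

*Proof.* The distance $|x_u-y_v|$ is $F(w)=\sqrt{(X+w)^2+Y^2}$ at $w=\ell(b(v)-a(u))/H$, and $|w|\le\ell$. We have

$$F''(0)=\frac{Y^2}{d^3}\ge\frac1{200s},\qquad|F'''|\le\frac3{Y^2}\le\frac{75}{s^2}.$$

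The only term of the quadratic Taylor polynomial that depends on both labels is $-Pa(u)b(v)/H$, where $P=F''(0)\ell^2/H$. The remainder is at most $13\ell^3/s^2\le P/(32B)$. Hence (4) holds. ∎

We use the following choice of parameters.

**Lemma 5.** Fix $0<\eta\le1$. For every sufficiently large $K$, there are $m$ and $q$ such that

$$K\le q^m\le2K,\qquad m\le\log K,\qquad B\le(\log K)^{1+2/\eta},\qquad BH\le K^{2+2\eta}.$$

*Proof.* Take $m=\lceil\eta\log K/\log\log K\rceil$ and $q=\lceil K^{1/m}\rceil$. Then $m=o(\log K)$ and $K^{1/m}=(1-o(1))(\log K)^{1/\eta}$. This gives the bound on $B$. It also gives $m=o(K^{1/m})$, so $q^m=(1+o(1))K$. Finally,

$$H=(32m)^mq^{2m}\le4K^2(\log K)^m\le4K^{2+\eta}\log K,$$

which gives the last bound. ∎

## IV. Transport Capacity with Polynomial Bandwidth

### A. A Single Collision Domain

**Theorem 2.** Fix $0<\eta\le1$. There is a constant $C$ such that the following hold for all sufficiently large $N$.

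1. If $L\ge N^{3+\eta}$, then $\Gamma_1(N,L)\ge N/(\log N)^{C}$.
2. If $L\ge N^{C}$, then $\Gamma_1(N,L)\ge N/(\log N)^{\eta}$.

*Proof.* In both parts we use $K=\lfloor N/2\rfloor$ labels of the bundle in Lemma 3, and apply Lemma 2 with $z=0$. This gives

$$\Gamma_1(N,L)\ge\frac{Kh}{16B}\qquad\text{whenever}\qquad L\ge\frac4{c_0}(BH)^{3/2}.\tag{5}$$

For 1), apply Lemma 5 with $\eta/4$ and take $h=1$. Then $(BH)^{3/2}\le K^{3+3\eta/4}$ and $B\le(\log N)^{1+8/\eta}$.

For 2), let $q=\lceil(\log N)^{\eta/3}\rceil$ and $m=\lceil2\log N/\log(q/4)\rceil$. A Hamming ball of radius less than $m/2$ contains at most $2^mq^{m/2}$ labels. A greedy choice therefore yields at least $(q/4)^{m/2}\ge N$ labels at pairwise Hamming distance at least $m/2$. We may take $h=m/2$, so (5) gives $\Gamma_1\ge K/(1024q^2)$. Moreover, $\log(BH)=(m+1)\log(32mq^2)=O(\log N)$. ∎

The construction tolerates small errors in position. A polynomial gain is therefore also available inside a random network. Without delays, the transport capacity of a single collision domain is at most one.

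**Proposition 1.** Fix $0<\eta<1/6$ and let $L\ge\sqrt N$. Place $N$ nodes independently and uniformly in a disc of diameter one. With probability tending to one, some schedule that is collision-free in a single collision domain has $\sum_{l=(x,y)}R(l)|x-y|\ge N^{1/6-\eta}$.

*Proof.* Apply Lemma 5 with $\eta/2$ to $K=\lfloor N^{1/6-\eta/2}\rfloor$. Take $K$ links of the bundle in Lemma 3, shrink them by a factor of two, and centre them in the disc. For large $N$, the resulting period satisfies $P/B\ge N^{-1/2+\eta}$.

The discs of radius $P/(128B)$ around the $2K$ positions are disjoint. With probability at least $1-2K\exp(-cN^{2\eta})$, each contains a random node. Using these nodes changes each distance by at most $P/(64B)$, so (4) still holds. Lemma 2 gives transport at least $cK/B\ge N^{1/6-\eta}$. ∎

### B. The Threshold for the Square-Root Law

**Theorem 3.** Fix $\Delta>0$ and $0<\eta<1/5$. For all $N\ge2$ and $L\ge\sqrt N$,

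$$\Gamma(N,L)\ge c\min\Big\{\sqrt N\Big(\frac{L}{\sqrt N}\Big)^{1/5-\eta},\ \frac N{(\log N)^C}\Big\}.$$

Consequently, for any sequence $(L_N)$, we have $\Gamma(N,L_N)=O(\sqrt N)$ if and only if $L_N=O(\sqrt N)$.

*Proof.* For $2\le n\le N$, let

$$g=\lfloor\sqrt{N/n}\rfloor,\qquad c_1=\frac1{6+2\Delta},\qquad d=\frac{c_1}{g}.$$

Take an $n$-node network of diameter at most one and scale it by $d$. Place translated copies on a $g\times g$ grid of spacing $(3+\Delta)d$. Their union has diameter at most one. Nodes of different copies are at least $(1+\Delta)d$ apart, so different copies never collide. Hence

$$\Gamma(N,L)\ge g^2d\,\Gamma_1(n,Ld)\ge\frac{c_1}2\sqrt{N/n}\;\Gamma_1(n,Ld).\tag{6}$$

Put $\Lambda=L/\sqrt N$ and $n=\min\{N,\lfloor(c_1\Lambda)^{1/(5/2+\eta)}\rfloor\}$.

Suppose that $n$ is large enough for Theorem 2. Since $Ld\ge c_1\Lambda\sqrt n\ge n^{3+\eta}$, inequality (6) gives

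$$\Gamma(N,L)\ge\frac{c\sqrt{Nn}}{(\log n)^C}.$$

The claimed bound follows because $1/(5+2\eta)>1/5-\eta$.

Otherwise $N$ or $\Lambda$ is bounded, and it suffices to show $\Gamma\ge c\sqrt N$. This follows from (6) with two-node networks.

The last assertion follows from this lower bound and Theorem 1. ∎

## V. Approaching the Half-Duplex Bound

### A. Achievability

**Theorem 4.** There is an absolute constant $C$ with the following property. Let $N$ be even and sufficiently large, let $0<\varepsilon<1$, and suppose that

$$L\ge N^{C\varepsilon^{-2}\log(\varepsilon^{-1}\log N)}.$$

Then $\Gamma_1(N,L)\ge(1-\varepsilon)N/2$. In the construction, the nodes form pairs at distance at least $1-\varepsilon$, and each node sends to its partner at rate at least $1/2-\varepsilon$.

*Remark 4.* We approximate the parity pattern of [7] in the plane. Distances between partners are nearly half-integers, and all other distances are nearly integers.

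*Proof.* Let $\delta=\varepsilon/7$ and $m=\lceil4\delta^{-2}\log N\rceil$. For independent uniform $u,v\in\{\pm1\}^m$, Hoeffding's inequality gives

$$\Pr\{|\langle u,v\rangle|>\delta m\}\le2e^{-\delta^2m/2}\le2N^{-2}.$$

By a union bound, there are $u^1,\dots,u^{N/2}\in\{\pm1\}^m$ with $|\langle u^i,u^j\rangle|\le\delta m$ for all $i\ne j$.

Here we use the base $B=2m$. Put $a_i=a(u^i)$ and $b_i=b(u^i)$. The $a_i$ are distinct, and so are the $b_i$. Let $\xi_i$ and $\zeta_i$ be the fractional parts of $a_i^2/(2H)$ and $b_i^2/(2H)$. Before rescaling, place the $i$th pair at

$$x_i=(\xi_i,\ Ha_i),\qquad y_i=(H^3-\zeta_i,\ Hb_i).$$

Two nodes on the same side differ vertically by a nonzero multiple of $H$, and horizontally by less than one. Their distance is within $1/H$ of an integer.

For nodes on opposite sides, the vertical difference is less than $2H^2$. Expanding the square root and applying Lemma 1 gives

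$$
\begin{aligned}
|x_j-y_i|&=H^3-\xi_j-\zeta_i+\frac{(a_j-b_i)^2}{2H}+O(1/H)\\
&\equiv-\frac{a_jb_i}{H}+O(1/H)\equiv-\frac{\langle u^j,u^i\rangle}{2m}+O(1/m)\pmod 1.
\end{aligned}
$$

For large $N$, the error term is at most $\delta/2$. So each distance between partners is within $\delta$ of $\frac12+\mathbb Z$. Every other distance is within $\delta$ of $\mathbb Z$.

Let each node send to its partner during $[0,\frac12-2\delta)+\mathbb Z$. At any node, the desired signal is present only in $[\frac12-\delta,1-\delta)+\mathbb Z$. All other signals, including its own, are present only in $[-\delta,\frac12-\delta)+\mathbb Z$. The schedule is therefore collision-free. If packets last at most $\delta$, each node sends at rate at least $\frac12-3\delta$.

The diameter is at most $H^3+2H$, and the links have length at least $H^3-2$. Divide all distances and times by $H^3+2H$. The links then have length at least $1-\delta$, and the transport is at least

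$$N\big(\tfrac12-3\delta\big)(1-\delta)\ge(1-\varepsilon)N/2.$$

This works whenever $L\ge(H^3+2H)/\delta$. Since $\log H=m\log(2m)$, the assumed bound on $L$ suffices. ∎

### B. A Converse for Fixed Links

The exponent of the bandwidth must grow if all link rates are to approach $1/2$.

**Theorem 5.** There is an absolute constant $c>0$ such that the following holds for all sufficiently large $K$. Let $1\le\theta\le K^{1/20}$ and $L\le K^\theta$. Consider $K$ distinct links $(x_i,y_i)$ of length at least $1/2$ in a planar set of diameter at most one. Suppose that a schedule is collision-free in a single collision domain and gives each of these links rate at least $1/2-\varepsilon$. Then $\varepsilon\ge c/\theta^3$.

*Remark 5.* The plane forces a short approximate linear relation among the delays. The relation contains exactly one direct delay, which is incompatible with a nearly perfect parity pattern.

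*Proof.* Write $D_{ij}=|x_j-y_i|$.

*A short relation.* Some square of side $K^{-1/4}$ contains the senders of a set $I$ of at least $\sqrt K/4$ links. Let $x_0$ be its centre. For $i\in I$, the distance $d=|x_0-y_i|$ lies in $[1/3,11/10]$.

If $z\in\mathbb C^2$ and $|z_1|,|z_2|\le1/20$, then

$$|2(x_0-y_i)\cdot z+z\cdot z|<d^2/2.$$

Thus $|x_0+z-y_i|$ extends holomorphically to this polydisc, with modulus at most $2$. By Cauchy's estimates, its Taylor coefficients in the variable $w=20z$ are at most $2$ in absolute value.

For $j\in I$, the coordinates of $w_j=20(x_j-x_0)$ are at most $10K^{-1/4}$ in absolute value. Truncating the series at total degree $k=\lceil12\theta\rceil$ therefore changes $D_{ij}$ by at most

$$2\sum_{p>k}(p+1)(10K^{-1/4})^p\le K^{-k/6}\le K^{-\theta-1}.$$

The number $F$ of remaining monomials is at most $(k+1)^2\le196\theta^2$.

Let $h=\lceil2400\theta^3\rceil$, so that $h\le K^{1/4}/4$ for large $K$. To each $h$-subset $J$ of $I$, associate the vector

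$$\Big(\sum_{j\in J}w_j^\nu\Big)_{|\nu|\le k}\in[-h,h]^F.$$

This box is covered by at most $K^{3\theta F}\le K^{588\theta^3}$ cubes of side $K^{-\theta-1}$. There are at least $(|I|/h)^h\ge K^{600\theta^3}$ subsets, so two of them fall in the same cube.

Delete their common elements. We obtain disjoint nonempty sets $J,J'$, of equal size at most $h$, such that

$$\Big|\sum_{j\in J}D_{ij}-\sum_{j\in J'}D_{ij}\Big|\le(2F+2h)K^{-\theta-1}\le\frac\tau{16}\qquad\text{for all }i\in I.\tag{7}$$

*The parity obstruction.* For sets of times $E,E'$, let $\rho(E,E')$ be the upper density of their symmetric difference in $[0,\infty)$. This is a translation-invariant pseudometric.

Let $A_j$ be the set of times at which link $j$ sends, and let $W_i=\mathbb R\setminus(A_i+D_{ii})$. For $j\ne i$, the absence of collisions gives $A_j+D_{ij}\subseteq W_i$. Comparing densities yields

$$\rho(A_j+D_{ij},W_i)\le2\varepsilon.\tag{8}$$

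Choose $i\in J$ and $i'\in I\setminus(J\cup J')$. Put

$$W=W_{i'},\qquad E_j=D_{ij}-D_{i'j},\qquad\|s\|=\rho(W+s,W).$$

The function $\|\cdot\|$ is even and subadditive. Also $\|s\|\le2|s|/\tau$, because $A_{i'}$ is a disjoint union of intervals of length $\tau$.

By (8), the set $W+E_j$ is within $2\varepsilon$ of $A_j+D_{ij}$ for each $j\in J\cup J'$. For $j\ne i$, it is therefore within $4\varepsilon$ of $W_i$. For $j=i$, it is within $2\varepsilon$ of the complement of $W_i$.

Pair the elements $j\in J$ with the elements $j'\in J'$. The pair with $j=i$ has $\|E_j-E_{j'}\|\ge1-6\varepsilon$. Every other pair has $\|E_j-E_{j'}\|\le8\varepsilon$. By (7), the sum $s$ of all the differences $E_j-E_{j'}$ satisfies $|s|\le\tau/8$, so $\|s\|\le1/4$. Hence

$$1-6\varepsilon\le\tfrac14+8(h-1)\varepsilon,$$

and $\varepsilon\ge3/(32h)$. ∎

## VI. Arbitrary Terminals with Relays

We now fix the positions of the terminals and choose only those of the relays. A traffic matrix $(\lambda_{ij})$ between the terminals is *supported* if it can be routed as a multicommodity flow whose link loads lie in the rate region. Whatever relays are added, a supported matrix satisfies $\sum_j(\lambda_{ij}+\lambda_{ji})\le1$ for every $i$. The next theorem shows that this condition is almost sufficient.

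**Theorem 6.** Fix $\Delta,\gamma>0$ and $0<\varepsilon<1$. There is a constant $C$ such that the following holds for all sufficiently large $n$. Given $n$ terminals in $[0,1)^2$ at pairwise distances at least $n^{-\gamma}$, one can add at most $Cn\log^5n$ relays in $[-1,2]^2$ so that, for every $L\ge n^C$, the protocol model supports every traffic matrix with

$$\sum_j(\lambda_{ij}+\lambda_{ji})\le1-\varepsilon\qquad\text{for all }i.\tag{9}$$

The relay positions do not depend on the traffic matrix.

*Remark 6.* Short packets are necessary. Suppose that terminals on a regular grid send at a constant rate over distances bounded below. If the network has $N$ nodes in all, contained in $[-1,2]^2$, then Theorem 1 gives $n=O(\sqrt N+L)$. So either $N=\Omega(n^2)$ or $L=\Omega(n)$.

*Remark 7.* The relays form a fat tree [20] whose edges are bundles. At the root we use the two-phase routing of Valiant and Brebner [21].

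*Proof.* Let $M=\lceil C_1\log^4n\rceil$, with $C_1$ chosen below, and let $K=nM$. Apply Lemma 5 with $\eta=1$, so that

$$m=O(\log n),\qquad B=O(\log^3n),\qquad BH\le K^4.$$

For large $n$, the implied constants do not depend on $C_1$. Give each terminal its own set of $M$ labels from $\mathcal Q$.

*1) Placement.* Let $J=O(\log n)$ be the least integer with $\sqrt2\,2^{-J}<n^{-\gamma}$, and put $\ell=2^{-J}K^{-5}$.

Form a tree from the half-open dyadic squares of levels $0,\dots,J$ that contain a terminal. A square of level $J$ contains exactly one terminal, which becomes its child. Give the root one extra child, called the *mirror*.

Each tree vertex has an *anchor*:

- For a square of side $s$, it is the centre plus $(0,s)$.
- For a terminal, it is the terminal's position plus $(0,\ell)$.
- For the mirror, it is $(1/2,1)$.

Each vertex also has a *row* of relays, one for each label of a terminal at or below it. The root and the mirror have a relay for every label in $\mathcal Q$. Relative to the anchor, the relay of label $u$ is at $(\ell a(u)/H,0)$ at even depths and at $(\ell b(u)/H,0)$ at odd depths. Perturb the anchors by arbitrarily small amounts so that all nodes are distinct. There are at most $(J+6)K=O(n\log^5n)$ relays.

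The anchors of a square of side $s$ and of any of its children differ vertically by more than $s/5$. They are less than $2s$ apart. Also $\ell\le s/(10^5BH)$. By Lemma 4, the two rows form a bundle, with

$$\frac P{4B}\ge\frac{\ell^2}{800BH}\ge n^{-C}.$$

Lemma 2 therefore applies to every tree edge, in both directions.

*2) Routing.* Split the demand $\lambda_{ij}$ equally among the $M^2$ pairs $(u,u')$, where $u$ belongs to terminal $i$ and $u'$ to terminal $j$. Each part goes from terminal $i$ to its relay of label $u$ and climbs the tree with that label. At the root it changes its label to $u'$. It then descends to terminal $j$.

Each label carries load at most $1/M$ upward and at most $1/M$ downward. It remains to bound the fraction of time needed for access, for the tree, and for switching labels.

*3) Access.* A terminal and its row form a group contained in a disc of radius $2\ell$ around the terminal. Different groups are at least $2^{-J}=K^5\ell$ apart. We may thus choose one link to or from the terminal in every group, and run all the chosen links at full rate.

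By (9), the total access load in each group is at most $1-\varepsilon$. By convexity, all access loads can be served in a fraction $1-\varepsilon$ of the time.

*4) The tree.* The bundle between a square of side $s$ and a child lies within distance $2s$ of the square's centre. Its links have length at most $3s$.

Colour the squares of each level by their two grid indices modulo $\varrho=\lceil7+3\Delta\rceil$. This uses $\chi=\varrho^2$ colours. Bundles of different squares with the same level and colour are at least $(\varrho-4)s\ge3(1+\Delta)s$ apart. They cannot collide.

Choose a level, a colour, one of at most four child positions, and a direction. This gives at most $8(J+1)\chi$ schedules, which together cover all tree edges other than the edge to the mirror. By Lemma 2 with $z=0$, each schedule serves its links at rate at least $1/(8B)$. Running each for a fraction $8B/M$ of the time suffices. The total fraction is at most $64(J+1)\chi B/M$.

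*5) Switching.* At the root, each label sends at most $1/M$ and receives at most $1/M$. Split each demand equally among all $q^m$ intermediate labels. Move to the intermediate label by correcting the coordinates in the order $0,\dots,m-1$. Then move to the destination label in the same way.

Consider one move that changes coordinate $k$.

- In the first phase, at most $q^k$ source labels use it, each for a fraction $q^{-k-1}$ of its traffic.
- In the second phase, at most $q^{m-k-1}$ destination labels use it, each for a fraction $q^{-(m-k)}$ of its traffic.

Its total load is therefore at most $2/(qM)$.

Every move has the form $u\to u+z$, where $z$ is one of fewer than $2mq$ vectors with a single nonzero entry. All moves with a given $z$ take two applications of Lemma 2. The first goes from the root to the mirror with shift $z$. The second returns with shift zero. Switching thus takes a fraction of the time at most

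$$2mq\cdot2\cdot\frac{2}{qM}\cdot8B=\frac{64mB}{M}.$$

Steps 4) and 5) together take a fraction at most

$$\frac{64B\big((J+1)\chi+m\big)}{M}.\tag{10}$$

This is at most $\varepsilon$ when $C_1$ is large enough. Time sharing with step 3) completes the proof. ∎

## VII. Concluding Remarks

For optimally placed nodes in the protocol model, the square-root law holds exactly as long as $L=O(\sqrt N)$. With shorter packets, scheduling alone exceeds it, and polynomial bandwidth gives nearly linear transport capacity. The following questions remain open.

1. **The bandwidth exponent.** The least exponent of $L$ that permits transport capacity $N^{1-o(1)}$ lies between $1$ and $3$, by Theorems 1 and 2. We have not determined it.
2. **Exactly linear growth.** We do not know whether $\Gamma(N,N^C)=\Omega(N)$ for some fixed $C$. Theorem 5 excludes only link rates close to $1/2$.
3. **Random placements without relays.** Proposition 1 gives a polynomial gain in a single collision domain, using a small subset of the nodes. It does not improve the square-root law for random networks with spatial reuse.
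4. **Physical tolerances.** The constructions assume one propagation path, a constant speed, and positions and clocks accurate on the scale of a transmission window. Their constants are large, and the gain at practical sizes remains to be studied.

## Appendix: Physical Network Model

Fix a path-loss exponent $\alpha>2$, a threshold $\beta\ge1$ and a noise power. Transmit powers may be chosen freely, and the power received at distance $d$ is the transmit power times $d^{-\alpha}$.

A schedule is *feasible* if each node handles at most one packet at a time and every packet meets the following condition. Throughout its reception, its received power is at least $\beta$ times the sum of the noise and the received powers of the other packets present. For a common transmit power, this is the continuous-time form of the hypergraph model in the Appendix of [1].

The schedules of Theorems 2 and 4 and Proposition 1 have no interference during any reception. They are feasible at sufficiently high power. The relay construction needs a change, because interference from many distant bundles accumulates.

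**Theorem 7.** Fix $\alpha>2$ and $\beta\ge1$. Theorem 6 holds in the physical model, with the bound on the number of relays replaced by $n^{1+2/\alpha}(\log n)^C$.

*Proof.* Use the same construction with $M=\lceil n^{2/\alpha}\Lambda\rceil$, where $\Lambda=(\log n)^{C_2}$ and $C_2>4/(1-2/\alpha)$. All nodes use a common power, large enough that the noise is at most $1/(2\beta)$ times every desired signal. It suffices to bound the ratio of interference to signal by $1/(2\beta)$.

During access, this ratio is at most $n(2/K^5)^\alpha=o(1)$. During switching only one bundle is active, so there is no interference.

For the tree, call a square *heavy* if it contains more than $n^{1-2/\alpha}$ terminals. Each level has at most $n^{2/\alpha}$ heavy squares, and we give each its own colour. Colour the remaining squares by their grid indices modulo

$$\varrho=\lceil C_3(n\Lambda)^{1/\alpha}\rceil.$$

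A bundle of such a square has at most $2n\Lambda$ senders. Each sender contributes at most one packet at a given place and time. If two squares of side $s$ have index difference $\varrho\nu$, where $\nu\in\mathbb Z^2\setminus\{0\}$, their bundles are at least $\varrho|\nu|s/2$ apart. Desired links have length at most $3s$. The ratio of interference to signal is therefore at most

$$2n\Lambda\sum_{\nu\in\mathbb Z^2\setminus\{0\}}\Big(\frac{6}{\varrho|\nu|}\Big)^\alpha.$$

The series converges because $\alpha>2$, and the bound is at most $1/(2\beta)$ for large $C_3$.

The number of colours is now $\chi=O((n\Lambda)^{2/\alpha})$. The time fraction (10) becomes $O(\Lambda^{2/\alpha-1}\log^4n)$, which is at most $\varepsilon$ for large $n$. The number of relays is at most $(J+6)nM$, as claimed. ∎
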